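# Optimal Switching Regret without Tuning on Every Observable Feedback Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online learning with a feedback graph, against a comparator that changes its action at unknown times. Let $I_1,\dots,I_S$ be the comparator's segments. For a strongly observable graph with independence number $\alpha$, we give one algorithm whose regret against an oblivious adversary is $\widetilde O(\sum_k\sqrt{\alpha|I_k|})$, with high probability and for all comparators at once. In particular, it attains $\widetilde O(\sqrt{\alpha ST})$ without knowing $S$. Weakly observable graphs admit the corresponding bound with exponent $2/3$. For long segments these bounds are optimal up to logarithmic factors, even among learners that are told the switching times. The algorithm, `RELAY`, is a black-box reduction to high-probability static regret, so it also covers linear and contextual bandits. Against an adaptive adversary, we show that optimal tracking without tuning is possible only with full information.

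## 1 Introduction

Feedback graphs (Mannor and Shamir, 2011) describe online learning problems in which playing an action reveals the losses of its out-neighbors. They include prediction with expert advice, the $K$-armed bandit and apple tasting. Regret against a fixed action is well understood: it grows as $\sqrt T$, $T^{2/3}$ or $T$, according to the observability of the graph (Alon et al., 2015).

A fixed action is often too weak a benchmark. Consider a retailer whose best promotion stays the same for months and then changes daily during a sale. The natural comparator uses one action on each of several segments $I_1,\dots,I_S$. A learner who knew the segments could restart on each of them and pay the sum of their static regrets. The retailer knows neither the segments nor their number. Which feedback graphs allow the same guarantee without this knowledge?

With full information, one can have small regret on every interval and add up the bounds. That route is closed for bandits (Daniely et al., 2015). `EXP3.S` attains $\widetilde O(\sqrt{KST})$ when tuned to $S$ (Auer et al., 2002), and against an adaptive adversary the tuning cannot be avoided (Marinov and Zimmert, 2021). Stochastic methods restart when they detect a change. Adversarial losses, however, may change constantly while the comparator stays put, so restarts cannot be charged to its switches.

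We answer the question for every graph. Our contributions are the following.

- **A reduction.** Suppose that static regret $w(n)$ is attainable over $n$ rounds with high probability, and that two actions can be compared. Then `RELAY` has regret $\widetilde O(\sum_k w(|I_k|))$ against all comparators simultaneously, for any oblivious adversary (Theorem 1).
- **Every observable graph.** The reduction gives $\widetilde O(\sum_k\sqrt{\alpha|I_k|})$ on strongly observable graphs, and the analogous optimal rate on weakly observable ones (Corollary 1). To our knowledge, the segment-wise bound is new even for the $K$-armed bandit, where it can be polynomially smaller than $\sqrt{KST}$.
- **Adaptive adversaries.** If a single edge or self-loop is missing, static regret $B$ forces linear regret against a comparator with $O(B)$ segments (Theorem 2).

Section 2 reviews earlier work and Section 3 states the model. Section 4 presents `RELAY` and its analysis, Section 5 treats adaptive adversaries, and Section 6 concludes. All proofs are in the Appendix.

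**Notation.** We write $x^+=\max\{x,0\}$, and $\mathbb E_t$ for expectation given everything before the role of round $t$ is drawn. The symbol $\widetilde O$ hides powers of logarithms of $T$, $1/\delta$, and the number of arms or the dimension.

## 2 Related work

**Tracking with full information:** Herbster and Warmuth (1998) introduced fixed share. Daniely et al. (2015) obtained regret $\widetilde O(\sqrt{|I|})$ on every interval $I$. Pasteris et al. (2024) obtained the sum over segments with no additional logarithm of the horizon. Lu et al. (2024) recovered interval guarantees for bandits that may make a second, free query in each round.

**Nonstationary stochastic bandits:** Auer et al. (2019) and Chen et al. (2019) adapt to an unknown number of distribution changes by exploring at random times and on many scales. Wei and Luo (2021) turned this into a black-box reduction. Suk and Kpotufe (2022) obtained a sum of square roots over phases defined by significant shifts of the means. We borrow random multi-scale scheduling and restarts from this line of work. Its guarantees depend on changes in the environment, whereas ours depend only on the comparator.

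**Adversarial bandits with unknown $S$:** The bandit-over-bandit method (Cheung et al., 2019) pays an additional term of order $T^{3/4}$. Marinov and Zimmert (2021) ruled out optimal adaptation against adaptive adversaries, and Theorem 2 follows their idea of changing the losses in response to exploration.

The closest works are two 2026 preprints, which we describe from memory and do not use in any proof. Qian and Wei obtain optimal static and dynamic regret together for deterministic oblivious losses, paying for exploration with negative static regret. M. Zhang obtains expected regret $\widetilde O(\sqrt{KST})$ for all $S$ in the oblivious $K$-armed bandit. His algorithm raises the learning rate of a fixed-share learner once local subroutines have improved on it sufficiently. The idea of paying for adaptation with realized improvement is theirs, and we do not claim the $\sqrt{KST}$ special case. We add a mechanism in which successful trials launch further trials. This yields the segment-wise bound and lets us start from any static learner with a high-probability guarantee.

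**Feedback graphs:** Implicit exploration is due to Kocák et al. (2014). High-probability static bounds were proved by Neu (2015) and Luo et al. (2023). Cesa-Bianchi et al. (2026) classify graphs when the *learner* pays for switching, which is a different problem. We know of no earlier tuning-free optimal tracking bound for general graphs.

## 3 Preliminaries

In round $t=1,\dots,T$, the learner plays an action $a_t$ and suffers $\ell_t(a_t)\in[0,1]$. It receives feedback determined by $a_t$ and the adversary's choice for that round. With a known directed graph $G$ on $K\ge2$ actions, the feedback is $\ell_t(j)$ for every $j$ with $a_t\to j$.

A *comparator* $u$ is a partition of $\{1,\dots,T\}$ into intervals $I_1,\dots,I_S$, called segments, with one action for each segment. Writing $u_t$ for its action in round $t$, the regret is
$$\mathrm{Reg}(u)=\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(u_t)\big).$$

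A *rate* is a function $w:\mathbb N\to[1,\infty)$ such that $w(n)/\sqrt n$ is nondecreasing and $w(n)/n$ is nonincreasing. We set $w(0)=0$. Every rate is increasing and subadditive, and satisfies
$$w(n)\ge\sqrt n,\qquad \sqrt2\,w(n)\le w(2n)\le2w(n).$$
Fix $\delta\in(0,1)$ and put $L=\lceil20\log(3T/\delta)\rceil$. Then $L\ge20$ and $L\ge4(1+\log_2T)$.

**Assumption 1 (oblivious adversary).** All of the adversary's choices are made before play begins.

**Assumption 2 (static learner).** There are a rate $w$ and algorithms $\mathsf B_n$, $n\le4T$, with the following property. For every fixed sequence of at most $n$ rounds and every action $v$, the regret of $\mathsf B_n$ against $v$ is at most $w(n)$ with probability at least $1-e^{-L}$.

**Assumption 3 (comparison).** Given actions $b$ and $c$, the learner can use round $t$ to compute $g\in[-2,2]$ with $\mathbb E g=\ell_t(b)-\ell_t(c)$. In addition, one of the following holds.

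- *Local case:* the comparison plays $b$ or $c$, each with probability $1/2$.
- *Nonlocal case:* the comparison may play any action, and $w(n)\ge n^{2/3}$ for all $n$.

**Remark 1.** A learner that observes its own loss always has a local comparison: it outputs $2\ell_t(b)$ or $-2\ell_t(c)$, according to the side it drew. In all our applications, a static guarantee for exactly $n$ rounds extends to shorter sequences by padding with constant losses.

**Definition 1 (Alon et al., 2015).** A node is *observable* if it has an in-neighbor. It is *strongly observable* if it has a self-loop or an edge from every other node. A graph has either property if all its nodes do. It is *weakly observable* if it is observable but not strongly observable. The *independence number* $\alpha$ is the largest size of a set with no edge between distinct members. The *weak domination number* $\nu$ is the smallest size of a set containing an in-neighbor of every node that is not strongly observable.

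Unobservable graphs have linear regret even for $S=1$, so we set them aside.

## 4 The `RELAY` algorithm

`RELAY` works in *stages*. A stage has a nominal length $n$, which is a power of two, and its rounds are numbered from 1. One copy of $\mathsf B_n$, the *incumbent*, supplies the default action. Other copies challenge it in short *trials*.

The *proposal* of a copy is the next action it wants to play. It stays unchanged until that copy receives feedback.

A trial $J$ has a scale $m_J\in\{1,2,4,\dots,n\}$ and an offset $s_J\in\{0,m_J,\dots,n-m_J\}$. Its *window* consists of rounds $s_J+1,\dots,s_J+4m_J$, cut off at the end of the stage. Its *weight* is $w_J=w(m_J)$, and its *slot* is the pair $(m_J,\ s_J/m_J\bmod4)$. There are at most $2n$ trials and at most $L$ slots. Trials in the same slot have disjoint windows.

The parameters are
$$\beta=600L^3,\qquad q=\frac1{1000\beta L^3},\qquad h=\frac{3L}{q^2},\qquad H_J=hw_J.$$
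Let $\gamma_m=1$ in the local case and $\gamma_m=m^{-1/3}$ in the nonlocal case. The scheduling probabilities are
$$p_0(J)=\min\Big\{1,\frac{L\,w(n)\,m_J}{w_J\,n}\Big\},\qquad
p(J,J')=\min\Big\{1,\frac{\beta\,w_J\,m_{J'}}{w_{J'}\,(s_{J'}+m_{J'}-s_J)}\Big\}\quad(s_{J'}>s_J).\tag{1}$$

---

**Algorithm 1** `RELAY`

**Input:** static learners $\mathsf B_n$, rate $w$, comparison procedure, and $L$.

Start with $n=1$. Until round $T$, run the following stage with fresh randomness.

1. Start a new incumbent and set $X=0$. Schedule each trial $J$ independently with probability $p_0(J)$.
2. **For** $t=1,\dots,n$, **do:**
   1. Each scheduled trial with $s_J=t-1$ becomes *live*. It starts a copy of $\mathsf B_{4m_J}$ and a score $\hat D=0$.
   2. Draw one *role*, independently of the past. The role *incumbent* has probability $1/2$. Each slot of scale $m$ has roles *train*, *compare* and *exploit*, with probabilities $q$, $q\gamma_m$ and $1/(4L)$. The remaining probability goes to *idle*.
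   3. Let $b_t$ be the incumbent's proposal. For the role *incumbent*, play $b_t$ and give the feedback to the incumbent. If the role belongs to the slot of a live trial $J$ with proposal $c_t$, then:
      - *train:* play $c_t$ and give the feedback to the trial's copy;
      - *compare:* compare $b_t$ with $c_t$, and add $g/(q\gamma_{m_J})$ to $\hat D$;
      - *exploit:* play $c_t$ with probability $\hat D^+/H_J$, and otherwise play $b_t$.

      In every other case, play $b_t$ and discard the feedback.
   4. A live trial *succeeds* if $\hat D\ge H_J$. Otherwise it *fails* if $\hat D\le-16H_J$ or its window ends. In either event it stops.
   5. If $J$ succeeds, add $w_J$ to $X$. Schedule each $J'$ with $s_{J'}\ge t$ independently with probability $p(J,J')$.
   6. If $X\ge w(n)$, the stage is *won* and ends at once.
3. If the stage was won, set $n=1$. Otherwise double $n$.

---

A trial runs at most once, however often it is scheduled. Its *gain* is the sum of $\ell_t(b_t)-\ell_t(a_t)$ over the rounds in which it was live and held the role. The learner's loss in a stage therefore equals the loss of the incumbent's proposals minus the total gain of the trials.

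Fix a comparator $u$ and a stage. Appendix A.1 defines a concentration event $\mathcal E$ for this stage. The first two claims show that trials pay for themselves.

**Claim 1.** On $\mathcal E$, every launched trial has gain at least $-30qH_J$ at all times. Once it has succeeded, its gain is at least $\big(\frac1{8L}-30q\big)H_J$.

**Claim 2.** On $\mathcal E$, after every round of the stage, the total gain is at least $\frac h{16L}\big(X-\frac{w(n)}8\big)$.

**Remark 2.** The stopping thresholds of a trial differ only by a constant factor, yet its possible profit far exceeds its possible loss. This is because learning and earning use separate rounds. The challenger is trained and measured at a rate of order $q$. It is played at a much higher rate only while it is ahead.

For an interval $P$ of the stage, let $r(P)=\sum_{t\in P}(\ell_t(b_t)-\ell_t(u_t))$. Call $P$ *positive* if three conditions hold:

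- $P$ lies in one segment;
- $r(P)\ge3h\,w(|P|)$;
- every nonempty proper prefix $P'$ satisfies $|r(P')|<3h\,w(|P'|)$.

**Claim 3.** Every positive interval $P$ determines a trial $J=J(P)$ whose first $m_J$ rounds lie in $P$ and whose weight is at least $w(|P|)/4$. On $\mathcal E$, if this trial is launched, it succeeds by the end of $P$ unless the stage ends first.

### 4.1 Regret analysis for `RELAY`

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-\delta$, every comparator $u$ satisfies
$$\mathrm{Reg}(u)\le860\,h\sum_{k=1}^Sw(|I_k|),\qquad\text{where } h=O\big(\log^{13}(3T/\delta)\big).$$

The theorem rests on two bounds for a single stage. For an interval $E$, let $\mathrm{Reg}_E(u)$ be the regret on $E$, and let $\Psi(E)=\sum_kw(|I_k\cap E|)$.

**Lemma 1.** Fix $u$ and condition on the history before a stage of nominal length $n$. Let $E$ be the set of rounds actually played in the stage, and let $X$ be the final value of its counter. With probability at least $1-20T^3e^{-L}$, both of the following hold.

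(a) If $E$ lies in one segment, then $\mathrm{Reg}_E(u)\le\frac h{16L}\big(\frac{w(n)}4-X\big)$.

(b) In all cases, $\mathrm{Reg}_E(u)\le6h\,\Psi(E)+100h\,w(n)$.

By (a), a stage that is won inside a segment has negative regret, which pays for the restart. For (b), we show that an incumbent with large regret leaves many positive intervals. The next lemma then connects their trials into one long chain, in which each success schedules the next trial.

**Lemma 2.** Let $v_1,\dots,v_N>0$, $W_{ij}=v_i+\dots+v_j$ and $W=W_{1N}$. Some indices are *marked*. Each pair of marked indices $i<j$ is *open*, independently, with probability at least $\min\{1,\lambda v_iv_j/W_{ij}^2\}$. Let $\epsilon>0$. With probability at least $1-2Ne^{-\lambda\epsilon^2}$, there is an increasing sequence of marked indices whose consecutive pairs are open, and which omits marked indices of total weight at most
$$4\epsilon W\big(1+\log_2(W/\min_iv_i)\big).$$

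**Remark 3.** Lemma 2 is a finite, weighted form of one-dimensional percolation with inverse-square connection probabilities. Multi-scale merging is the classical approach to that model (Newman and Schulman, 1986). Our proof is self-contained. Assumption 1 is essential here, because it makes the positive intervals independent of the scheduling coins.

Theorem 1 has the following consequences. Each holds against an oblivious adversary, with probability at least $1-\delta$, for all comparators simultaneously.

**Corollary 1.** If $G$ is strongly observable, then
$$\mathrm{Reg}(u)=\widetilde O\Big(\sum_k\sqrt{\alpha|I_k|}\Big)=\widetilde O\big(\sqrt{\alpha ST}\big).$$
If $G$ is weakly observable, then
$$\mathrm{Reg}(u)=\widetilde O\Big(\sum_k\big(\nu^{1/3}|I_k|^{2/3}+\sqrt{\alpha|I_k|}\big)\Big)=\widetilde O\big((\nu S)^{1/3}T^{2/3}+\sqrt{\alpha ST}\big).$$

**Corollary 2.** For adversarial linear bandits in dimension $d$, the regret is $\widetilde O(d\sum_k\sqrt{|I_k|})$. For adversarial contextual bandits with $K$ arms and $N\ge2$ deterministic policies, the regret against a switching policy is $\widetilde O(\sum_k\sqrt{K|I_k|\log N})$.

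### 4.2 Discussion

For $n\ge K^3$, the static minimax regret is $\widetilde\Theta(\sqrt{\alpha n})$ on strongly observable graphs and $\widetilde\Theta(\nu^{1/3}n^{2/3})$ on weakly observable graphs (Alon et al., 2015). The lower bounds use oblivious random losses. Drawing them independently on each segment adds the bounds, even if the learner knows the segments. Also, $\sqrt{\alpha n}\le n^{2/3}$ in this range. Corollary 1 is therefore optimal up to logarithms for every partition whose segments have length at least $K^3$.

The segment-wise bound can be much smaller than the bound in terms of $S$. Take $T^{1/3}$ segments of length $T^{1/3}$ and one long segment. For the $K$-armed bandit, Corollary 1 gives $\widetilde O(\sqrt{KT})$, whereas $\sqrt{KST}$ is of order $\sqrt K\,T^{2/3}$. Simply conceding the short segments can also cost $T^{2/3}$.

There is no conflict with the lower bound of Daniely et al. (2015). `RELAY` may miss an isolated short segment entirely, and the terms for its long neighbors then cover the loss.

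## 5 Adaptive adversaries

An adaptive adversary may choose $\ell_t$ using $a_1,\dots,a_{t-1}$ and its own randomness. Let $\mathcal R_S=\mathbb E\max_u\mathrm{Reg}(u)$, where the maximum is over comparators with at most $S$ segments.

**Theorem 2.** Suppose that $G$ lacks some edge $i\to j$, where $i=j$ is allowed. If an algorithm has $\mathcal R_1\le B$ against every adaptive adversary, with $B\ge1$, then some adaptive adversary forces $\mathcal R_{\lceil8B\rceil+1}\ge T/16$.

Let $\mu=1/2$ for strongly observable graphs and $\mu=2/3$ for weakly observable graphs. Call $G$ *tuning-free* against a class of adversaries if one algorithm, given $G$ and $T$, has $\mathcal R_S=\widetilde O(S^{1-\mu}T^\mu)$ for every $S$. The constants may depend on $G$.

**Corollary 3.** Every observable graph is tuning-free against oblivious adversaries. An observable graph is tuning-free against adaptive adversaries if and only if it has all edges and all self-loops.

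## 6 Conclusion

Against an oblivious adversary, a high-probability static guarantee extends to all segmentations at a polylogarithmic price, provided that actions can be compared. This settles tuning-free tracking on every feedback graph, and Theorem 2 shows that obliviousness is needed on every graph short of full information.

The constants and the power of the logarithm are large, and we make no claim of practical performance. Finding the smallest possible overhead remains open. So does the extension to locally observable partial monitoring games that have no local comparison in our sense.

# Appendix

## A Proofs for Section 4

### A.1 The virtual run and the event $\mathcal E$

We use three standard inequalities for adapted sequences. Each fails with probability at most $e^{-L}$.

- **(F1), Azuma–Hoeffding.** If $\xi_\tau\in[-1,1]$, then $\sum_{\tau\le N}(\mathbb E_\tau\xi_\tau-\xi_\tau)\le\sqrt{2NL}$.
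- **(F2), Freedman.** A sum of martingale differences bounded by $b$, with total conditional variance at most $v$, is at most $\sqrt{2vL}+2bL/3$.
- **(F3).** If $\xi_\tau\in[0,1]$, then $\sum_{\tau\le t}\xi_\tau\le2\sum_{\tau\le t}\mathbb E_\tau\xi_\tau+L$ for all $t$ simultaneously. This follows from $\mathbb E_\tau e^{\xi_\tau}\le e^{2\mathbb E_\tau\xi_\tau}$ and Ville's inequality.

Fix $u$ and condition on the history before a stage. By Assumption 1, the losses of its $n$ nominal rounds are fixed. Rounds beyond the horizon $T$ are omitted throughout.

Draw in advance one independent coin for each probability in (1), and call these the *scheduling coins*. Using only the remaining randomness, define a *virtual run*. In it, the incumbent continues through all $n$ rounds and every trial behaves as if it had been scheduled. After a trial stops, we continue to update its copy and score virtually, but freeze its gain.

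A trial never affects the incumbent, or the copy and score of another trial. Hence, until the stage ends, the real incumbent and every launched trial agree with their virtual versions. **The virtual run is independent of the scheduling coins.** Positive intervals are defined using the virtual incumbent.

**Regret of proposals.** Consider a copy of $\mathsf B_N$ that is trained with probability $p$ in each round of a window of length at most $N$. Fix a prefix of the window and an action $v$ used by $u$. Let $Z_\tau$ indicate a training round, and let $\rho_\tau$ be the loss of the proposal minus $\ell_\tau(v)$.

Given all the roles, the copy faces a fixed sequence. Assumption 2 thus gives $\sum Z_\tau\rho_\tau\le w(N)$. The proposal is determined before the role is drawn, so $\mathbb E_\tau[Z_\tau\rho_\tau]=p\rho_\tau$. With (F1), except with probability $2e^{-L}$,
$$p\sum\rho_\tau\le w(N)+\sqrt{2NL}\le Lw(N)/2.$$
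Note that $qH_J=3Lw_J/q$. Taking $(N,p)=(n,1/2)$ and $(N,p)=(4m_J,q)$ gives
$$\sum_{\tau=1}^t\big(\ell_\tau(b_\tau)-\ell_\tau(v)\big)\le Lw(n),\qquad
\sum_{\tau=s_J+1}^t\big(\ell_\tau(c_\tau)-\ell_\tau(v)\big)\le qH_J.\tag{2}$$

**Scores.** Fix a trial and abbreviate $m=m_J$, $\gamma=\gamma_m$ and $H=H_J$. In both cases of Assumption 3,
$$m/\gamma\le w_J^2,\qquad1/\gamma\le w_J,\qquad\gamma m\ge1.$$
Let $d_\tau=\ell_\tau(b_\tau)-\ell_\tau(c_\tau)$, and let $\hat d_\tau$ be the increment of the score. Write $D_t$ and $\hat D_t$ for their sums from the start of the window. Let $x_\tau=\hat D_{\tau-1}^+/H\in[0,1]$ while the trial is live, and $x_\tau=0$ afterwards.

We have $\mathbb E_\tau\hat d_\tau=d_\tau$ and $|\hat d_\tau-d_\tau|\le3w_J/q$. The total conditional variance is at most $16m/(q\gamma)\le16w_J^2/q$. The deviation in (F2) is therefore at most $w_J\sqrt{32L/q}+2Lw_J/q\le qH$. This gives
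$$|\hat D_t-D_t|\le qH,\qquad\sum_{\tau\le t}x_\tau(\hat d_\tau-d_\tau)\le qH.\tag{3}$$
By (F3), the window has at most $8q\gamma m+L\le2L\gamma m$ comparison rounds. Hence
$$\sum_\tau\hat d_\tau^2\le\frac{8Lm}{q^2\gamma}\le(qH)^2.\tag{4}$$
Let $\xi_\tau\in[-1,1]$ be the increment of the trial's gain. By (F1),
$$\sum_{\tau\le t}\xi_\tau\ge\sum_{\tau\le t}\mathbb E_\tau\xi_\tau-Lw_J.\tag{5}$$

**Scheduled weight.** Condition on the virtual run, and reveal the scheduling coins in the order in which the algorithm uses them. The initial coins satisfy
$$\sum_Jp_0(J)w_J\le Lw(n)(1+\log_2n)\le L^2w(n).$$
For a fixed $J$ and scale $m$, the successive values of $s_{J'}+m-s_J$ with $s_{J'}>s_J$ are at least $m,2m,3m,\dots$. Therefore
$$\sum_{J'}p(J,J')w_{J'}\le\beta w_J(1+\log_2n)(1+\log n)\le\beta L^2w_J.$$
Let $Y$ be the total weight scheduled so far. Every weight is at most $w(n)$, so we may apply (F3) in units of $w(n)$. At all times,
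$$Y\le3L^2w(n)+2\beta L^2X.\tag{6}$$

Let $\mathcal E$ be the event that (2)–(6) hold for all trials, all prefixes, and all actions used by $u$. Each trial accounts for at most $2T^2+4T+1\le7T^2$ failure events of probability $e^{-L}$. The incumbent accounts for at most $2T^2$, and (6) for one. There are at most $2T$ trials, so
$$\Pr(\mathcal E^c)\le17T^3e^{-L}.$$

### A.2 Proof of Claim 1

Let $t$ be a round in which the trial is live. Then $\hat D_{t-1}>-16H$, so (3) gives $D_t\ge-16H-qH-1\ge-18H$.

The training role contributes $qd_\tau$ to $\mathbb E_\tau\xi_\tau$, and the exploit role contributes $x_\tau d_\tau/(4L)$. In the local case, the comparison role contributes $qd_\tau/2$. In the nonlocal case it contributes at least $-q\gamma$ per round, hence at least $-4qw_J$ in total, because $\gamma m=m^{2/3}\le w_J$. In both cases, (5) yields
$$\sum_{\tau\le t}\xi_\tau\ge\frac1{4L}\sum_{\tau\le t}x_\tau d_\tau-27qH-4qw_J-Lw_J\ge\frac1{4L}\sum_{\tau\le t}x_\tau d_\tau-28qH.$$
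The inequality $((z+y)^+)^2\le(z^+)^2+2z^+y+y^2$ holds for all real $z,y$. Summing it along the score and using (4) gives
$$\sum_{\tau\le t}x_\tau\hat d_\tau\ge\frac{(\hat D_t^+)^2-(qH)^2}{2H}.$$
By (3), it follows that $\sum_{\tau\le t}x_\tau d_\tau\ge(\hat D_t^+)^2/(2H)-2qH$. The gain is therefore at least
$$\frac{(\hat D_t^+)^2}{8LH}-30qH.$$
On success we have $\hat D_t\ge H$, and the gain does not change after the trial stops. ∎

### A.3 Proof of Claim 2

By Claim 1, the total gain is at least $hX/(8L)-30qhY$. By (6) and the choice of $q$,
$$30qY\le\frac{0.09\,w(n)}{\beta L}+\frac{0.06\,X}L\le\frac{w(n)}{128L}+\frac X{16L}.$$
Substituting proves the claim. ∎

### A.4 Proof of Claim 3

Since $|P|\ge r(P)\ge3h\ge2$, there is a power of two $m$ with $|P|/4<m\le|P|/2$. Exactly one trial of scale $m$ begins in the first $m$ rounds of $P$. Call it $J(P)$. Its first $m$ rounds lie in $P$, and its window covers the rest of $P$. Moreover,
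$$\sqrt2\,w(m)\le w(|P|)\le4w(m).$$

Write $H=hw(m)$. The part of $P$ before the trial has fewer than $m$ rounds, so its $r$-sum has absolute value at most $3H$. Every prefix of $P$ has $r$-sum at least $-12H$, and $r(P)\ge3\sqrt2H$. Thus the $r$-sum from the start of the trial is at least $-15H$ throughout $P$. At the end of $P$ it is at least $3(\sqrt2-1)H>1.2H$.

The comparator is constant on $P$. By (2) and (3), the score is at least this $r$-sum minus $2qH$. It therefore stays above $-16H$ and reaches $H$ by the end of $P$. ∎

### A.5 Proof of Lemma 2

Call an increasing sequence of marked indices a *chain* if its consecutive pairs are open. We build a chain recursively for an interval $I$ of indices with total weight $W_I$.

Choose $j\in I$ so that the parts on either side of $j$ each have weight at most $W_I/2$. Build chains for those two parts. The middle chain is $(j)$ if $j$ is marked, and is empty otherwise. Join the left chain to the middle one, and then join the result to the right chain, in the following way.

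If either chain has weight less than $\epsilon W_I$, discard that chain and keep the other. Otherwise, let $A$ be the shortest suffix of the first chain with weight at least $\epsilon W_I$. Let $A'$ be the shortest such prefix of the second chain. No pair in $A\times A'$ has been inspected before. Given the construction so far, the probability that none is open is at most
$$\exp\Big(-\lambda\sum_{i\in A}\sum_{i'\in A'}\frac{v_iv_{i'}}{W_I^2}\Big)\le e^{-\lambda\epsilon^2}.$$
This bound also holds if some pair is open with probability one.

Join the chains through an open pair $(i,i')$, deleting the indices after $i$ in the first chain and before $i'$ in the second. By the minimality of $A$ and $A'$, the deleted weight is less than $2\epsilon W_I$.

There are at most $2N$ joins, and the two joins for $I$ lose at most $4\epsilon W_I$. Intervals at the same depth of the recursion are disjoint. There are at most $1+\log_2(W/\min_iv_i)$ depths. Summing the losses and taking a union bound proves the lemma. ∎

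### A.6 Proof of Lemma 1

**Part (a).** On $\mathcal E$, inequality (2) and Claim 2 give
$$\mathrm{Reg}_E(u)\le Lw(n)-\frac h{16L}\Big(X-\frac{w(n)}8\Big).$$
Since $h\ge128L^2$, this implies (a).

**Part (b).** Condition on the virtual run. Fix $t\le n$ and suppose that
$$r([1,t])>3h\big(2\Psi([1,t])+32w(n)\big).\tag{7}$$
We will exhibit an event for the scheduling coins that fails with probability at most $(2t+1)e^{-L}$. On this event together with $\mathcal E$, the stage is won by the end of round $t$.

*Step 1: cutting into pieces.* Scan each nonempty $I_k\cap[1,t]$ from left to right. End the current piece $P$ as soon as $|r(P)|\ge3h\,w(|P|)$. Such a piece is positive or *negative*, according to the sign of $r(P)$. Each segment leaves at most one unfinished piece.

Give each piece the weight $w(|P|)$. Let $W^+$, $W^-$ and $W^0$ be the total weights of the positive, negative and unfinished pieces, and let $W$ be their sum. Then $W^0\le\Psi([1,t])$. One round changes $r$ by at most 1, so a positive piece has $r(P)\le6h\,w(|P|)$. Consequently,
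$$r([1,t])\le3h(2W^+-W^-+W^0).$$
Together with (7), this gives $2W^+>W^-+W^0+32w(n)$. Hence
$$W<3W^+,\qquad W^+>16w(n).\tag{8}$$

*Step 2: finding a chain.* Number the pieces $P_1,P_2,\dots$ in time order. Put $v_i=w(|P_i|)$ and mark the positive pieces. For marked $i<j$, let $J=J(P_i)$ and $J'=J(P_j)$. Declare the pair open if the coin for $(J,J')$ is heads. Distinct pieces have distinct trials, so these coins are independent.

Let $\Delta=s_{J'}+m_{J'}-s_J\ge m_{J'}$. By Claim 3, rounds $s_J+1,\dots,s_J+\Delta$ lie in $P_i\cup\dots\cup P_j$. Subadditivity then gives $w(\Delta)\le W_{ij}$. Since $w(x)^2/x$ is nondecreasing,
$$\frac{\beta w_Jm_{J'}}{w_{J'}\Delta}\ge\frac{\beta w_Jw_{J'}}{w(\Delta)^2}\ge\frac\beta{16}\cdot\frac{v_iv_j}{W_{ij}^2}.$$

Apply Lemma 2 with $\lambda=\beta/16$ and $\epsilon=1/(6L)$, so that $\lambda\epsilon^2\ge L$. We have $W\le nw(1)$ and $\min_iv_i\ge w(1)$. The omitted marked weight is therefore at most $\epsilon LW<W^+/2$. By (8), except with probability $2te^{-L}$, there is a chain of pieces of weight greater than $8w(n)$. By Claim 3, its trials have total weight greater than $2w(n)$.

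*Step 3: starting the chain.* Take the shortest prefix of the chain whose trials have total weight at least $w(n)$. Monotonicity of $w(x)^2/x$ gives $p_0(J)\ge\min\{1,Lw_J/w(n)\}$. The initial coins are independent of the chain. Hence some trial in this prefix is scheduled initially, except with probability $e^{-L}$.

On $\mathcal E$, Claim 3 shows that this trial succeeds before the next piece of the chain begins, unless the stage has already been won. Its success schedules the next trial, because the pair is open. By induction, the same holds along the rest of the chain. The trials preceding the starting trial have total weight less than $w(n)$, so the remaining trials have total weight greater than $w(n)$. The stage is thus won by the end of round $t$.

*Step 4: conclusion.* A union bound over $t$ costs at most $3T^2e^{-L}$. Including $\mathcal E^c$, the total failure probability is at most $20T^3e^{-L}$.

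The stage had not been won after round $|E|-1$, so (7) is false for $t=|E|-1$. Therefore
$$r(E)\le6h\Psi(E)+96h\,w(n)+1.$$
By Claim 2, the total gain is at least $-h\,w(n)/(128L)$. These two bounds give (b). ∎

### A.7 Proof of Theorem 1

First fix $u$. There are at most $T$ stages, so Lemma 1 holds for all of them with probability at least $1-20T^4e^{-L}\ge1-\delta$.

Group the stages into *epochs*, each ending with a won stage or with round $T$. An epoch $F$ has stages $E_0,\dots,E_j$ of nominal lengths $1,2,\dots,n=2^j$. All but the last are played in full, so $|F|\ge n$. Hence
$$\sum_{i=0}^jw(2^i)\le\frac{w(n)}{1-2^{-1/2}}\le4w(n)\le4\Psi(F).\tag{9}$$

Call an epoch *internal* if it lies in one segment and its last stage is won. In that stage $X\ge w(n)$. By Lemma 1(a) and (9), an internal epoch has nonpositive regret.

Now consider any epoch $F$. The first segment meeting $E_i$ contributes at most $w(2^i)$ to $\Psi(E_i)$. Every other segment meeting $E_i$ begins in $E_i$, which happens for at most one stage. Therefore
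$$\sum_i\Psi(E_i)\le\Psi(F)+\sum_iw(2^i)\le5\Psi(F).$$
Lemma 1(b) and (9) now give $\mathrm{Reg}_F(u)\le430h\,\Psi(F)$.

A non-internal epoch that meets $I_k$ contains the first or the last round of $I_k$. Each segment thus meets at most two such epochs. Summing over epochs yields $\mathrm{Reg}(u)\le860h\sum_kw(|I_k|)$.

It remains to make the bound uniform in $u$. We have shown that the learner's total loss is at most
$$f(u)=\sum_t\ell_t(u_t)+860h\sum_kw(|I_k|)$$
with probability at least $1-\delta$. Each $f(u)$ is deterministic, and the algorithm does not depend on $u$. These events are therefore nested. Letting $f(u)$ decrease to its infimum proves the bound for all comparators at once. ∎

### A.8 Proofs of Corollaries 1 and 2

In each application, we replace logarithms of $n$ by logarithms of $4T$, so that the static bound is a rate.

**Strongly observable graphs.** Luo et al. (2023) give an algorithm with regret $\widetilde O(\sqrt{\alpha n}+\alpha)$ with probability $1-\delta'$, where the hidden factor is polylogarithmic in $K$, $n$ and $1/\delta'$. Regret is at most $n$, and $\min\{n,\alpha\}\le\sqrt{\alpha n}$. Assumption 2 thus holds with $w(n)=\widetilde O(\sqrt{\alpha n})$.

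To compare equal actions, play that action and output 0. If $b\ne c$, each $x\in\{b,c\}$ has an in-neighbor $o(x)\in\{b,c\}$. It is $x$ itself if $x$ has a self-loop, and the other action otherwise. Play a uniformly random $a\in\{b,c\}$ and output
$$g=2\ell_t(b)\mathbf 1\{a=o(b)\}-2\ell_t(c)\mathbf 1\{a=o(c)\}.$$
This is a local comparison.

**Weakly observable graphs.** To compare, choose $b$ or $c$ uniformly, play one of its in-neighbors, and output $2\ell_t(b)$ or $-2\ell_t(c)$ accordingly. For completeness, we derive the static bound by the implicit-exploration argument of Kocák et al. (2014) and Neu (2015).

Add two distinct nodes to a smallest weakly dominating set. The resulting set $U$ has $|U|\le\nu+2$ and contains an in-neighbor of every node without a self-loop. Put
$$\zeta=\min\{1/2,(|U|/n)^{1/3}\},\qquad Q_0=\alpha+|U|/\zeta,\qquad\eta=(nQ_0)^{-1/2}.$$
Let $z_t$ be the exponential-weights distribution with learning rate $\eta$, and play from $(1-\zeta)z_t+\zeta\,\mathrm{Unif}(U)$. If $O_t(i)$ is the probability of observing $i$, use the estimate
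$$\hat\ell_t(i)=\frac{\ell_t(i)\mathbf 1\{a_t\to i\}}{O_t(i)+\eta}.$$
Lemma 2 of Kocák et al. (2014) states that every distribution $z$ satisfies
$$\sum_i\frac{z(i)}{\eta+z(i)+\sum_{j\ne i:\,j\to i}z(j)}\le2\alpha\log\Big(1+\frac{\lceil K^2/\eta\rceil+K}\alpha\Big)+2.$$
Since $\zeta\le1/2$, this controls the nodes with self-loops up to a factor of 2. The other nodes have $O_t(i)\ge\zeta/|U|$. Hence $\sum_iz_t(i)/(O_t(i)+\eta)\le Q$ for a deterministic $Q=\widetilde O(Q_0)$. Conditionally on the past,
$$\mathbb E\langle z_t,\hat\ell_t^2\rangle\le Q,\qquad\mathbb E\langle z_t,\hat\ell_t\rangle\ge\langle z_t,\ell_t\rangle-\eta Q,\qquad\mathbb E\big[\hat\ell_t(v)+\eta\hat\ell_t(v)^2\big]\le\ell_t(v).$$
For $y\in[0,1]$ we have $e^{\pm y}\le1\pm y+y^2$. Apply this to $\eta\hat\ell_t(v)$, $\eta\langle z_t,\hat\ell_t\rangle$ and $\eta^2\langle z_t,\hat\ell_t^2\rangle$, and use Markov's inequality on the resulting supermartingales. With $L'=L+\log4$, each of the following fails with probability at most $e^{-L'}$:
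$$\sum_t\hat\ell_t(v)\le\sum_t\ell_t(v)+\frac{L'}\eta,\qquad\sum_t\langle z_t,\ell_t-\hat\ell_t\rangle\le2\eta Qn+\frac{L'}\eta,\qquad\eta\sum_t\langle z_t,\hat\ell_t^2\rangle\le2\eta Qn+\frac{L'}\eta.$$
Exponential weights guarantees
$$\sum_t\big(\langle z_t,\hat\ell_t\rangle-\hat\ell_t(v)\big)\le\frac{\log K}\eta+\eta\sum_t\langle z_t,\hat\ell_t^2\rangle.$$
Add the cost of exploration and an Azuma–Hoeffding term for the sampled actions. With probability at least $1-e^{-L}$, the regret is at most
$$\zeta n+4\eta Qn+\frac{\log K+3L'}\eta+\sqrt{2nL'}.$$
For $n\ge8|U|$, this is $\widetilde O(\nu^{1/3}n^{2/3}+\sqrt{\alpha n})$. For smaller $n$, the trivial bound $n$ is of at most this order. The resulting rate can be taken to be at least $n^{2/3}$, as the nonlocal case requires.

Theorem 1 now gives both segment-wise bounds of Corollary 1. The bounds in terms of $S$ follow by concavity.

**Linear and contextual bandits.** In both problems the learner observes its own loss, so Remark 1 gives a local comparison. For bounded linear losses, Zimmert and Lattimore (2022) prove a high-probability static bound of $\widetilde O(d\sqrt n)$. For contextual bandits, we regard policies as actions. `EXP4-IX` (Neu, 2015) can be run by sampling a policy before the context is revealed, and has a high-probability static bound of $\widetilde O(\sqrt{Kn\log N})$. Theorem 1 applies in both cases. ∎

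## B Proofs for Section 5

### B.1 Proof of Theorem 2

Define two loss vectors $y^0,y^1$ that differ only in coordinate $j$.

- If $j\ne i$, let both equal $1/2$ at $i$ and $1$ elsewhere, except that $y^1(j)=0$.
- If $j=i$, let both equal $1/2$ away from $i$, with $y^0(i)=0$ and $y^1(i)=1$.

Let $Z\sim\mathrm{Bernoulli}(1/4)$. In both cases,
$$\mathbb E\,y^Z(k)\ge\mathbb E\,y^Z(i)+\tfrac14\quad(k\ne i),\qquad\mathbb E\min_ky^Z(k)=\mathbb E\,y^Z(i)-\tfrac18.\tag{10}$$

The adversary works in phases. It draws a fresh $Z$ at the start of each phase and uses $y^Z$ throughout the phase. A phase ends after the first round in which the learner plays an action other than $i$.

Playing $i$ does not reveal coordinate $j$. In every round, the current $Z$ is therefore independent of the learner's current action and of the phase number. Let $N$ be the number of plays other than $i$. By (10), the expected regret against $i$ is at least $\mathbb EN/4\ge0$. It follows that $\mathbb EN\le4B$.

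Put $S=\lceil8B\rceil+1$. Let $u$ play a minimizer of $y^Z$ in each of the first $S-1$ phases, and $i$ afterwards. It has at most $S$ segments. By Markov's inequality, $\Pr(N\ge S-1)\le1/2$. Every round thus lies in the first $S-1$ phases with probability at least $1/2$.

By (10), the expected loss of $u$ is at least $T/16$ below that of $i$. The learner's expected loss is at least that of $i$, so $\mathcal R_S\ge T/16$. ∎

### B.2 Proof of Corollary 3

The oblivious statement is Corollary 1 with $\delta=1/T$. In the weakly observable case, we also use $\sqrt{ST}\le S^{1/3}T^{2/3}$ for $S\le T$.

With full information, the algorithm of Daniely et al. (2015) computes distributions $z_t$ from past losses such that
$$\sum_{t\in I}\big(\langle z_t,\ell_t\rangle-\ell_t(v)\big)=\widetilde O\big(\sqrt{|I|}\big)$$
for every loss sequence, interval $I$ and action $v$. This holds on every path of an adaptive adversary. Summing over segments and using $\mathbb E\,\ell_t(a_t)=\mathbb E\langle z_t,\ell_t\rangle$ gives $\mathcal R_S=\widetilde O(\sqrt{ST})$.

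Finally, suppose that a graph with a missing edge were tuning-free against adaptive adversaries. Theorem 2 would apply with $B=\widetilde O(T^\mu)$, giving $\mathcal R_S\ge T/16$ for some $S=\widetilde O(T^\mu)$. The assumed guarantee for this $S$ is $\widetilde O(T^{1-(1-\mu)^2})=o(T)$, a contradiction. ∎
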